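# Deciding Definability with Enriched Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which regular languages can be defined by finitely many forbidden factors over an enriched model of strings. The learner of Chandlee et al. (2019) works over any model, but it must be given a bound $k$ on the size of factors. We show that the existence of a suitable $k$ is decidable for every regular model with precedence. For models built from successor and tiers, we determine exactly when one can decide whether some grammar separates two regular languages. When this fails and two symbols lie off the offending tiers, definability itself is undecidable, for forbidden factors and for every class up to first-order logic. Then $k$ has no computable bound in the size of the target automaton. Two tiers over four symbols suffice. Over three symbols, the same tiers give a class with decidable definability and undecidable separation.

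## 1 Introduction

A class of regular languages is usually considered understood once an algorithm can test whether an automaton defines one of its members (McNaughton and Papert, 1971). For forbidden factors, such tests have been found one representation at a time. They exist for substrings (Caron, 2000), subsequences (Rogers et al., 2010) and substrings of a tier (Lambert and Rogers, 2020), and Lambert (2025) gives algebraic versions. They also exist for precedence combined with successor (Pin and Weil, 1997) or with certain finite families of infix predicates (Place and Zeitoun, 2017).

Chandlee et al. (2019) gave a single construction for classes of this kind. Any model $M$ of strings has a partial order of connected subfactors, and forbidding subfactors of size at most $k$ gives a class $\mathcal L(M,k)$. Their bottom-up algorithm learns this class from positive data. Their results do not say which patterns a given representation can express, or how large $k$ must be.

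This paper determines when those questions can be answered. *Definability* asks whether a regular language belongs to $\mathcal L(M,k)$ for some $k$. *Separation* asks whether some grammar accepts all of one regular language and none of another. For tiers, the answer turns on a simple condition which we call being *linked* (Definition 6).

| Model | Definability | Separation |
|---|---|---|
| Any regular model with precedence | decidable | decidable |
| Successor with linked tiers | decidable | decidable |
| Successor with unlinked tiers, where a violation omits two or more symbols | undecidable | undecidable |
| Successor with any other unlinked tiers | decidable for the model of §7, open in general | undecidable |

The third row includes a model as ordinary as successor with a sibilant tier and a vowel tier. Its undecidability extends to Boolean combinations of factors and to first-order logic.

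Few undecidable definability problems are known for regular languages. Albert et al. (1992) constructed algebraic examples. The closest earlier result is that of Kuperberg (2023), for negation-free first-order logic over features and precedence. Rhodes and Steinberg (1999) constructed classes of semigroups with decidable membership and undecidable pointlike sets, the algebraic counterpart of separation. Here both phenomena arise from finite lists of forbidden factors.

Section 2 gives preliminaries, and Section 3 states the problems. Section 4 shows when the order of a subfactor can be recovered from its structure, and Section 5 derives a decision procedure. Section 6 proves undecidability. Section 7 treats the three-symbol model, and Section 8 concludes.

## 2 Preliminaries

### 2.1 Elements of Automata Theory

We fix a finite alphabet $\Sigma$ and boundary symbols $\rtimes,\ltimes\notin\Sigma$. Regular languages are given by finite automata. Automata and monadic second-order (MSO) formulas are effectively equivalent on strings, including strings with marked positions (Büchi, 1960). We use two further results.

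**Fact 1** (Hashiguchi, 1982). *Given a nondeterministic automaton whose transitions cost 0 or 1, it is decidable whether there is a $k$ such that every accepted string has an accepting run of cost at most $k$.*

**Fact 2** (Simon, 1990). *Every nonempty sequence over a finite monoid $F$ is the sequence of leaves of an ordered tree of height at most $9|F|$ with the following property. Each inner node either has two children, or has children whose values all equal one idempotent. The value of a node is the product of the leaves below it.*

### 2.2 Elements of Model Theory

All structures are finite and relational. We write $A[X]$ for the restriction of $A$ to a set $X$. In the *graph* of $A$, two distinct elements are adjacent if they appear together in a tuple of some relation. Connectedness refers to this graph, and connected sets are nonempty.

**Definition 1 (Subfactors).** An *occurrence* of $A$ in $B$ is a one-to-one map which sends each tuple of each relation of $A$ to a tuple of the same relation of $B$. A connected structure with an occurrence in $B$ is a *subfactor* of $B$.

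We take the map to be one-to-one, as Chandlee et al. (2019) do when they identify subfactors with substrings.

The *$\rho$-ball* of an element is the restriction to the elements within distance $\rho$ of it, with the center marked. We write $A\approx_\rho B$ if some bijection between the domains preserves the isomorphism types of $\rho$-balls.

**Fact 3** (Hanf locality; Libkin, 2004, Theorem 4.12). *For every first-order sentence there is a $\rho$ such that structures with $A\approx_\rho B$ agree on that sentence.*

### 2.3 Regular Word Models

**Definition 2 (Regular models).** A *regular model* $M$ assigns to each $w\in\Sigma^*$ a structure $M(w)$ on the positions of $\rtimes w\ltimes$. It has finitely many relations, each defined by an MSO formula. It is *ordered* if every occurrence of a connected restriction of any $M(w)$ in any $M(u)$ is increasing.

Every regular model which includes precedence is ordered, whatever its other relations are. So is the successor model with arbitrary regular unary relations.

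A *tier* is a subset $T\subseteq\Sigma$ (Heinz et al., 2011). A position is on $T$ if it carries a symbol of $T$ or a boundary. We write $x\lhd_T y$ if $x$ is on $T$ and $y$ is the next position on $T$. Thus $\lhd_\Sigma$ is successor.

**Definition 3 (Tier models).** A *tier model* has the relations $\lhd_T$ for a set of tiers which includes $\Sigma$. Its unary relations are features of the symbols and boundaries, and the features of one symbol are never all shared by another.

The last condition holds for conventional labels and for fully specified binary features. It ensures that occurrences preserve symbols.

## 3 The Characterization Problem

A *grammar* $G$ is a finite set of connected structures. Its language consists of the strings whose models have no subfactor in $G$. The class $\mathcal L(M,k)$ consists of the languages of grammars whose structures have size at most $k$, and $\mathcal L(M)=\bigcup_k\mathcal L(M,k)$. This class is closed under intersection. It is contained in $\mathrm{FO}(M)$, the class of languages defined by first-order sentences over $M$.

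**Definition 4 (The problems).** Fix a class $\mathcal C$. *Definability* asks whether a given regular language belongs to $\mathcal C$. *Separation* asks, given regular languages $P$ and $N$, whether some language in $\mathcal C$ contains $P$ and is disjoint from $N$.

Definability is the case of separation in which $N$ is the complement of $P$.

For a regular model and a fixed $k$, both problems are easy. The smallest language in $\mathcal L(M,k)$ containing $P$ forbids every connected structure of size at most $k$ which occurs in no string of $P$. This language is regular and computable. For finite $P$, it is the language returned by the bottom-up learner. The difficulty is to know whether any $k$ works. If one does, the least $k$ and its most general grammar can be found by search.

**Definition 5 (Absent and foreign sets).** Let $X$ be connected in $M(w)$. It is *absent from* $P$ if $M(w)[X]$ occurs in no $M(u)$ with $u\in P$. It is *foreign to* $P$ if $M(w)[X]$ is isomorphic to no restriction of such an $M(u)$.

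Say that a property of sets is *bounded on* $N$ if, for some $k$, every $w\in N$ has a set of at most $k$ positions with that property.

**Proposition 1.** *A language in $\mathcal L(M)$ separates $P$ from $N$ iff being absent from $P$ is bounded on $N$. For tier models, "absent from" may be replaced by "foreign to".*

*Proof.* If $G$ separates, each $w\in N$ contains an occurrence of a member of $G$, and its image is absent from $P$. Conversely, the restrictions to absent sets of size at most $k$ form a finite grammar, up to isomorphism, which separates.

Absent sets are foreign. Now let $X$ be foreign in a tier model, and let $X^+$ consist of $X$ and its neighbors. Its size is at most a constant times $|X|$. We show that $X^+$ is absent.

Suppose $h$ is an occurrence of $M(w)[X^+]$ in $M(u)$ with $u\in P$. Let $x,y\in X$ with $h(x)\lhd_T h(y)$. Since $h$ preserves symbols, $x$ has a $T$-successor $y'\in X^+$. Then $h(y')=h(y)$, so $y'=y$. Hence $h$ maps $M(w)[X]$ isomorphically onto a restriction of $M(u)$, a contradiction. ∎

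**Proposition 2.** *Given an MSO property $\varphi(X)$ and a regular language $N$, it is decidable whether $\varphi$ is bounded on $N$.*

*Proof.* Build an automaton which reads $w\in N$, guesses $X$, checks $\varphi(X)$, and pays 1 for each position in $X$. Test that it accepts all of $N$, and apply Fact 1. ∎

This use of Fact 1 is standard; see for instance Blumensath et al. (2014). What remains is to express absence or foreignness in MSO. The obstacle is that a subfactor may occur in another string with its elements in a different order.

### 3.1 Example: Sibilants and Vowels

Consider a model with successor, a sibilant tier and a vowel tier. One subfactor can contain $\rtimes$, the first ten sibilants and the first ten vowels. If enough other consonants intervene, it says nothing about how the two sequences are interleaved. Such subfactors distinguish $\mathcal L(M)$ from the multi-tier classes of De Santo and Graf (2019), where each constraint inspects one tier.

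The interleaving becomes visible if we add a tier consisting of the sibilants and vowels together. The next definition isolates the difference.

**Definition 6 (Linked tiers).** A *violation* consists of tiers $S,T$ and symbols $a\in S$, $b\in T$ such that no tier $V$ of the model satisfies
$$\{a,b\}\subseteq V\subseteq S\cup T.$$
It *omits* the symbols outside $S\cup T$. A tier model is *linked* if it has no violation.

Nested tiers are linked, as is any set of tiers closed under union. Since $\Sigma$ is a tier, every violation omits at least one symbol. If each symbol lies on exactly the same tiers as some other symbol, every violation omits at least two.

## 4 Recovering Order from Subfactors

Two disjoint sets of positions *alternate $j$ times* if, reading their union from left to right, we change sets $j$ times.

**Definition 7 (Tame graphs).** Let $c,d\ge1$. A graph with linearly ordered vertices is *$(c,d)$-tame* if

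1. at most $d$ edges join any initial segment to the remaining vertices, and
2. any two disjoint connected sets with no edge between them alternate at most $c$ times.

Both conditions pass to restrictions.

**Proposition 3.** *In a linked model with $d$ tiers, the graph of every $M(w)$ is $(2,d)$-tame.*

*Proof.* Each tier contributes at most one edge across each cut.

Suppose disjoint connected sets $C,C'$ alternate at least three times. Up to symmetry, there are $p<q<p'<q'$ with $p,p'\in C$ and $q,q'\in C'$. A path in $C$ from $p$ to $p'$ has an edge with exactly one end between $q$ and $q'$. Exactly one of $q,q'$ lies between the ends of this edge. So a path in $C'$ from $q$ to $q'$ has an edge which crosses it.

Write the two edges as $x\lhd_S y$ and $x'\lhd_T y'$ with $x<x'<y<y'$. No symbol of $S\cup T$ lies strictly between $x'$ and $y$, and neither position is a boundary. Some tier $V\subseteq S\cup T$ contains both their symbols. Then $x'\lhd_V y$ is an edge between $C$ and $C'$. ∎

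The next proposition shows that the order of a connected tame graph can be described by a bounded number of labels. Its use of Fact 2 to route paths follows Bojańczyk and Pilipczuk (2016).

**Proposition 4.** *Given $c,d$, one can compute an MSO formula $\psi(x,y,\bar Y)$, using only adjacency, with the following property. In every connected $(c,d)$-tame graph, some choice of the vertex sets $\bar Y$ makes $\psi$ define the order.*

*Proof.* Let $H$ be such a graph. Call a pair of consecutive vertices in an interval $I$ *broken in $I$* if they lie in different components of $H[I]$. Since $H$ is connected, $H[I]$ has at most $2d$ components. Any two alternate at most $c$ times. So at most $B=c(2d)^2$ pairs are broken in $I$.

Draw the vertices on a line and the edges as arcs, which are considered to meet only at vertices. At each cut between consecutive vertices, give the arcs over it distinct numbers from $1,\dots,d$. An interval then has $d$ left ports and $d$ right ports, some of them unused. Its *type* is the partition of these ports by connectedness within the part of the drawing over the interval.

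Partitions of the $2d$ ports form a finite monoid under gluing, and the type of an interval is the product of the types of its vertices. Fact 2 therefore gives a tree of intervals whose height is bounded in terms of $d$.

Assign each pair $(x,y)$ of consecutive vertices to the lowest node which contains it and in which it is not broken. Such a node exists because $H$ is connected. Let its children be $I_1,\dots,I_s$, with $x\in I_j$. Either the pair is broken in $I_j$, or $x$ is the last vertex of $I_j$. So at most $B+1$ pairs are assigned to a given node and a given $j$.

We claim that $x$ and $y$ are connected within the *window* $I_{j-1}\cup\dots\cup I_{j+2}$, where nonexistent children are ignored. For $s=2$ the window is the whole node. Otherwise all children have the same idempotent type. Then $I_1\cup\dots\cup I_{j-1}$, if nonempty, has the type of $I_{j-1}$. Each excursion of a path to the left of $I_j$ can therefore be rerouted through $I_{j-1}$. The same holds to the right of $I_{j+1}$, which proves the claim.

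Choose a path for each pair within its window. Color the pair by the depth of its node, by $j$ modulo 4, and by its index among the at most $B+1$ pairs. The number of colors is bounded. Paths of one color have disjoint windows, so they are vertex-disjoint.

For each color, record the first vertices, last vertices and edges of its paths. Then $y$ immediately follows $x$ iff, for some color, $x$ is a first vertex, $y$ is a last vertex, and edges of that color connect them. The order is the transitive closure of this relation.

Finally, edge sets can be recorded by vertex sets, since degrees are at most $2d$. Label the vertices with boundedly many labels so that vertices within distance two differ. Then record at each vertex the labels of its selected neighbors. ∎

## 5 A Decision Procedure

**Proposition 5.** *Let $M$ be a regular model and $P$ a regular language.*

1. *If $M$ is ordered, being absent from $P$ is effectively an MSO property.*
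2. *If the graphs of all $M(u)$ with $u\in P$ are $(c,d)$-tame, for given $c,d$, then being foreign to $P$ is effectively an MSO property.*

*Proof.* Take deterministic automata for $\rtimes P\ltimes$ and for the relations of $M$. The latter read strings in which the arguments are marked. The *effect* of an unmarked string is the tuple of state maps it induces in these automata. The set of effects is finite and computable.

If positions $y_1<\dots<y_n$ of a string are singled out, its *profile* is $e_0\sigma_1e_1\cdots\sigma_ne_n$. Here $\sigma_i$ is the symbol at $y_i$, and the $e_i$ are the effects of the stretches before, between and after these positions. Every such sequence is the profile of some string. Automata reading a profile can tell whether the string is in $\rtimes P\ltimes$, and whether a tuple of the $y_i$ is in a given relation. These are therefore MSO properties of profiles.

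Given a definable linear order on a set $X$ of positions of $w$, a formula can guess a profile along $X$. It guesses $e_0$ and labels each element of $X$ with a symbol and an effect.

For (1), use the order of $w$. Require that the profile belong to a string of $\rtimes P\ltimes$, and that every tuple related in $M(w)[X]$ be related in the profile. For connected $X$, such a profile exists iff $M(w)[X]$ occurs in a string of $P$, because occurrences are increasing.

For (2), first guess sets $\bar Y$ such that $\psi$, evaluated in the graph of $M(w)[X]$, defines a linear order. Guess a profile of a string of $\rtimes P\ltimes$ along this order, and require it to have exactly the relations of $M(w)[X]$. Any successful guess gives an isomorphism onto a restriction of some $M(u)$ with $u\in P$. Conversely, for connected $X$, any such restriction is connected and tame, so Proposition 4 supplies a successful guess.

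In both cases, negate the formula and add the MSO condition that $X$ is connected. ∎

**Theorem 1.** *Separation and definability are decidable for $\mathcal L(M)$ whenever $M$ is an ordered regular model or a linked tier model. When the answer is positive, the least $k$ and a grammar are computable.*

*Proof.* Proposition 1 reduces separation to boundedness of absence or foreignness. Propositions 3 and 5 express the relevant property in MSO, and Proposition 2 decides its boundedness. The least $k$ is then found by search. ∎

## 6 Computing with Two Tiers

We now show that every violation leads to undecidability. The two tiers of the violation serve as tapes. We build two ways of interleaving them, each of which checks that one tape is computed from the other. The same tapes can pass both checks for a long time only if a Turing machine runs for a long time.

Comparing two alignments is a familiar approach to separation problems (Szymanski and Williams, 1976), as is hiding information behind padding (Kopczyński, 2016). Definability needs more. Forbidden factors must themselves enforce the interleaving, although no small subfactor containing $\rtimes$ can see which one was chosen.

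### 6.1 Rows

Let $U$ be a deterministic Turing machine which starts on a blank one-way tape and never moves off its left end. Its configuration at time $n$ consists of the first $n+1$ cells, with the state written on the scanned cell. A *row* for a configuration is obtained by inserting filler symbols and appending $\#$. Our rows double in length, as in the hyperbolic tilings of Robinson (1978).

Build a nondeterministic finite transducer in which every transition reads one symbol and writes two.

- The only transition from the start state, called $t_1$, reads $\triangleright$, writes ${\triangleright}{\diamond}$, and enters a state $q$.
- The only transition from $q$ which reads $\diamond$ writes the initial configuration followed by $\#$, and returns to $q$.
- From $q$, a row can be read to its end iff its configuration is not halting. Every way of doing so writes a row for the next configuration and returns to $q$.

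For the last item, the transducer remembers the previous cell and guesses the next, checking the guess later. It writes each updated cell followed by a filler, and it doubles each filler. On $\#$ it writes the new last cell followed by $\#$.

A *run* is a sequence of consecutive transitions beginning with $t_1$.

**Proposition 6.** *If $U$ does not halt, some infinite run reads exactly what it writes. If $U$ halts, there is an $r$ such that no two runs of length $r$, equal or not, each read the first $r$ symbols written by the other.*

*Proof.* In the first case, read ${\triangleright}{\diamond}$ and then repeatedly read the row just written.

In the second case, let $U$ halt at time $n$, and put $r=2^{n+2}$. Two such runs both begin by reading ${\triangleright}{\diamond}$. By induction on $i\le n$, each is in state $q$ after $2^{i+1}$ steps, and reads a row for the configuration at time $i$ in its next $2^{i+1}$ steps. For $i=n$ this is impossible. ∎

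### 6.2 Two Interleavings

A *letter* is a triple consisting of a *tape* in $\{1,2\}$, a *phase* modulo 6, and a *content*. The content is a transition or the blank $\square$. We consider strings of letters and separators $\S$. Tape $i$ of a string is its subsequence of letters with tape $i$.

Let $K$ be the regular language given by the following conditions.

1. Each tape is nonempty and begins with phase 1 and content $t_1$. Along a tape, phases increase by one. After an odd phase, the content is repeated. After an even phase, content $t$ is followed by $t'$ only if these are consecutive transitions, or $t'=\square$, or $(t,t')=(\square,t_1)$.
2. The string begins and ends with $\S$. Every $\S$ but the first immediately follows a blank letter.
3. If two adjacent letters are on the same tape, the first has odd phase.
4. If adjacent letters on different tapes have phases $p,p'$ and contents $t,t'$, in that order, then $p+p'\not\equiv0\pmod 3$. If $p+p'\equiv2\pmod3$, then both contents are blank or both are transitions. In the latter case, $t'$ reads the first symbol written by $t$ if $p$ is odd, and the second if $p$ is even.

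Let $K_i$ consist of the strings of $K$ whose first letter is on tape $i$, and call that tape the *leader*. The phases force the tapes to advance together, much as chained locks force threads to do in Kahlon et al. (2005).

**Proposition 7.** *Let a string of $K$ have leader $f_1f_2\cdots$ and other tape $g_1g_2\cdots$. For some $s\ge1$, it begins with*
$$\S\;f_1g_1g_2\;f_2g_3g_4\;\cdots\;f_{2s}g_{4s-1}g_{4s}\;f_{2s+1},$$
*where $f_{2s+1}$ is its first blank letter. The contents of $f_1,f_3,\dots,f_{2s-1}$ form a run. Those of $g_1,g_3,\dots,g_{4s-1}$ form a run which reads what the first run writes.*

*Proof.* Suppose the string follows the pattern up to a nonblank $f_j$. By condition 2, a nonblank letter is always followed by another letter.

Suppose $f_{j+1}$ comes next. Then $j$ is odd, so $f_{j+1}$ is nonblank and has even phase. It must be followed by $g_{2j-1}$. Their phases sum to $3j$ modulo 6, which condition 4 forbids.

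So $g_{2j-1}$ follows $f_j$. Their phases sum to $3j-1$, so $g_{2j-1}$ is nonblank and reads the $j$th symbol written by the leader. It cannot be followed by $f_{j+1}$, since the sum would again be $3j$. It is therefore followed by $g_{2j}$, which is nonblank and has even phase. Then $f_{j+1}$ follows.

The string is finite, so some $f_j$ is blank. By condition 1, the first such $j$ is odd and greater than 1, and the earlier contents form runs. ∎

The *$r$-head* of a string consists of the first $2r$ letters of each tape, or the whole tape if it is shorter.

**Proposition 8.**

1. *If $U$ halts, then for some $r$, no string of $K_1$ has the same $r$-head as a string of $K_2$.*
2. *If $U$ does not halt, then for every positive multiple $m$ of 3, there are strings of letters $u,v$ with $\S u\S v\S\in K_1$ and $\S v\S u\S\in K_2$. On each tape, $u$ and $v$ share their first $2m$ letters and their last $2m$ letters.*

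*Proof.* For (1), take $r$ from Proposition 6. Suppose strings of $K_1$ and $K_2$ share their $r$-head, and let $s,s'$ be their parameters in Proposition 7. By symmetry, assume $s\le s'$.

If $s<r$, then letter $2s+1$ of tape 1 belongs to the head. It is blank in the first string. It is nonblank in the second, since $2s+1\le4s'$. Hence $s,s'\ge r$. The common head now gives two runs of length $r$, each reading the first $r$ symbols written by the other. This contradicts Proposition 6.

For (2), let $t_1t_2\cdots$ be the infinite run of Proposition 6. Put
$$u=f_1g_1g_2\cdots f_{4m}g_{8m-1}g_{8m},$$
where $f_j$ is on tape 1, $g_j$ is on tape 2, and both have phase $j$. Successive pairs of letters on tape 1 have contents $t_1\cdots t_m\square^m$. Those on tape 2 have contents $t_1\cdots t_{2m}\square^{2m}$. Obtain $v$ by exchanging the tapes.

All tape lengths are multiples of 6, so condition 1 holds in either order of concatenation. Conditions 2 and 3 are immediate. The pairs $f_jg_{2j-1}$ satisfy condition 4 because the run reads what it writes, and the pairs $g_{2j}f_{j+1}$ have phase sum 1 modulo 3. The claims about first and last letters hold by construction. ∎

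### 6.3 Encoding

Fix a tier model $M$ with a violation $S,T,a,b$. Note that $a\notin T$ and $b\notin S$. Let $Z$ be the set of omitted symbols. Let $z$ be a string listing each of them once, and call its first symbol $0$.

Give each letter, and the separator, a distinct number $i\ge1$. If $\gamma$ has number $i$, put
$$\mathtt{core}(\gamma)=\begin{cases}az^ia&\text{if }\gamma\text{ is on tape 1},\\ bz^ib&\text{if }\gamma\text{ is on tape 2},\\ \text{the empty string}&\text{if }\gamma=\S.\end{cases}$$
Each $\gamma$ also has two *pads*. If $|Z|\ge2$, these are $\mathtt{left}(\gamma)=0^{2i-1}z$ and $\mathtt{right}(\gamma)=0^{2i}z$. If $|Z|=1$, both are $z$.

Let $E$ be the substitution
$$E(\gamma)=\mathtt{left}(\gamma)^+\;\mathtt{core}(\gamma)\;\mathtt{right}(\gamma)^+.$$
The languages $E(K_1)$ and $E(K_2)$ are regular and computable from $U$. They are disjoint, since the first symbol from $\{a,b\}$ identifies the leader.

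**Proposition 9.** *If $|Z|\ge2$, then $E(K)\in\mathcal L(M)$.*

*Proof.* Each pad is identified by the length of its maximal run of $0$s, and differs in this respect from $z$. So forbidden substrings of bounded length can impose the following rules.

- The boundary $\rtimes$ is followed by $\mathtt{left}(\S)$.
- A pad $\mathtt{left}(\gamma)$ is followed by itself or by $\mathtt{core}(\gamma)\,\mathtt{right}(\gamma)$.
- A pad $\mathtt{right}(\gamma)$ is followed by itself, or by $\mathtt{left}(\gamma')$ where conditions 2–4 allow $\gamma\gamma'$, or by $\ltimes$ if $\gamma=\S$.

These rules define the encodings of strings satisfying conditions 2–4. In such encodings, $az^ia$ and $bz^ib$ appear only as cores. Consecutive cores of tape 1 are joined by $\lhd_S$, and those of tape 2 by $\lhd_T$. A failure of condition 1 is thus witnessed by two joined cores, or by $\rtimes$ joined to a core or to $\ltimes$. We forbid these finitely many structures. ∎

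**Proposition 10.** *If $U$ halts, some language in $\mathcal L(M)$ separates $E(K_1)$ from $E(K_2)$.*

*Proof.* Take $r$ from Proposition 8. For $w\in E(K_2)$, let $X$ consist of $\rtimes$ and the cores of the $r$-head. Add $\ltimes$ if a tape has fewer than $2r$ letters. This set is connected and has bounded size.

Consider an occurrence of $M(w)[X]$ in a string of $E(K)$. Following $\lhd_S$ from $\rtimes$, it maps the $j$th $a$ to the $j$th $a$. In every encoding, the $(2j-1)$th and $(2j)$th $a$ delimit the $j$th core of tape 1. Successor edges preserve the string between them. The end of a short tape is preserved by the edge to $\ltimes$.

The same holds for tape 2, so the two strings have the same $r$-head. Hence $X$ is absent from $E(K_1)$, and Proposition 1 applies. ∎

**Proposition 11.** *If $U$ does not halt, then for every $\rho$ there are $w\in E(K_1)$ and $w'\in E(K_2)$ with $M(w)\approx_\rho M(w')$.*

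*Proof.* Take $u,v$ from Proposition 8 for a large $m$. Let $w$ and $w'$ encode $\S u\S v\S$ and $\S v\S u\S$, with every pad repeated exactly $m$ times.

Call the boundaries and the nonempty cores *sites*. Every pad contains all of $Z$. So there is a constant $\delta$, independent of $m$, which bounds the length in the string of every edge on a tier meeting $Z$ and every edge inside a core. Call these edges *short*.

A tier disjoint from $Z$ lies within $S\cup T$, so it does not contain both $a$ and $b$. On these strings its edges are those of $S$, those of $T$, or the single edge from $\rtimes$ to $\ltimes$. The edges which are not short therefore join the sites into a *skeleton*. It consists of two paths from $\rtimes$ to $\ltimes$, labeled by the tapes, and possibly a direct edge.

The two skeletons have the same $\rho$-balls, with multiplicities. To see this, write $u_i,v_i$ for tape $i$ of $u,v$. The paths spell $u_iv_i$ in one skeleton and $v_iu_i$ in the other. Since $u_i$ and $v_i$ share long prefixes and suffixes, the balls of sites within distance $\rho$ of a boundary agree. The other balls are substrings of length $2\rho+1$ of a tape, and $u_iv_i$ and $v_iu_i$ have the same multiset of these.

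Now consider a position within $\rho\delta$ symbols of a site. For large $m$, the stretch within $2\rho\delta$ symbols of any site depends only on its label, and no short edge joins two such stretches. The $\rho$-ball of the position is thus determined by its offset from the site and by the $\rho$-ball of that site in the skeleton. These positions can therefore be matched between $w$ and $w'$.

The $\rho$-ball of any other position has only short edges, and is determined by the surrounding substring. That position lies in one of the two end stretches, or in a stretch $\mathtt{right}(\gamma)^m\mathtt{left}(\gamma')^m$. Its surrounding substring is determined by the stretch and its offset in it. The end stretches agree, and $\S u\S v\S$ and $\S v\S u\S$ have the same multiset of adjacent pairs $\gamma\gamma'$. So these positions can be matched too. ∎

**Theorem 2.** *Let $M$ be a tier model which is not linked, and let $\mathcal L(M)\subseteq\mathcal C\subseteq\mathrm{FO}(M)$. Then separation is undecidable for $\mathcal C$. If some violation omits at least two symbols, definability is undecidable for $\mathcal C$.*

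*Proof.* If $U$ halts, Proposition 10 gives $L_0\in\mathcal L(M)$ separating $E(K_1)$ from $E(K_2)$. If also $|Z|\ge2$, Proposition 9 gives
$$E(K_1)=L_0\cap E(K)\in\mathcal L(M).$$
If $U$ does not halt, Proposition 11 and Fact 3 show that no language of $\mathrm{FO}(M)$ separates them. In particular, $E(K_1)\notin\mathrm{FO}(M)$. Thus the halting problem reduces to each of the stated problems. ∎

Together, Theorems 1 and 2 show that separation for $\mathcal L(M)$ over a tier model is decidable exactly when the model is linked. Definability is already undecidable over $\{a,b,0,1\}$ with successor and the tiers $\{a\}$ and $\{b\}$. This has a direct consequence for learning.

**Corollary 1.** *Suppose a violation of $M$ omits at least two symbols, and let $L$ range over the languages in $\mathcal L(M)$ with an $n$-state deterministic automaton. No computable function of $n$ bounds the least $k$ with $L\in\mathcal L(M,k)$. Nor does one bound the length of the sample strings which the bottom-up learner needs in order to return a grammar for $L$, even with the best choice of $k$.*

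*Proof.* Membership in $\mathcal L(M,k)$ is decidable given $k$, so a computable bound on $k$ would contradict Theorem 2.

Suppose the learner returns a grammar for $L$ from a sample whose models have size at most $\ell$. If its parameter $k$ is at most $\ell$, then $L\in\mathcal L(M,\ell)$. Otherwise all connected structures of size $\ell+1$ are excluded, so $L$ is finite and belongs to $\mathcal L(M,n+2)$. A computable bound on $\ell$ would thus give one on the least $k$. ∎

## 7 A Model with Three Symbols

Proposition 9 uses two omitted symbols to pass information through the padding. One symbol is not always enough.

**Theorem 3.** *Let $M$ be the tier model over $\{a,b,0\}$ with successor and the tiers $\{a\}$ and $\{b\}$. For $\mathcal L(M)$, definability is decidable and separation is undecidable.*

*Proof.* Theorem 2 gives the second claim. For the first, let $L$ have a minimal automaton with $n$ states. Write $x\equiv y$ if $x$ and $y$ are interchangeable in every context with respect to $L$.

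*Necessary identities.* If $L\in\mathcal L(M,k)$, then
$$0^n\equiv0^{n+1},\qquad 0^n\alpha\,0^n\beta\,0^n\equiv0^n\beta\,0^n\alpha\,0^n$$
for all $\alpha\in\{a,0\}^*$ and $\beta\in\{b,0\}^*$.

The first holds because $L$ is first-order definable with precedence, so its minimal automaton is counter-free (McNaughton and Papert, 1971). For the second, replace $n$ by $2(n+k)$, place both sides in a common context, and delete the middle edge of each displayed run of zeros. The resulting structures are isomorphic. A connected set of size at most $k$ which uses a deleted edge consists only of zeros. So the two strings have the same subfactors of size at most $k$.

Both identities can be tested in the transition monoid. We reject if either fails, and assume them from now on.

*A reduced model.* Call positions not carrying $0$ *anchors*. A *gap* is the possibly empty run of zeros between consecutive anchors. It is *short* if its length is less than $n$, and *long* otherwise.

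Define a regular model $M'$ which labels each anchor with its symbol and the lengths of its adjacent gaps, capped at $n$. Its binary relations are $\lhd_{\{a\}}$, $\lhd_{\{b\}}$, and a relation joining consecutive anchors across a short gap. Let $\varphi(X)$ say that $X$ is a set of anchors which is foreign to $L$ in $M'$. We claim that $L\in\mathcal L(M)$ iff $\varphi$ is bounded on the complement of $L$.

Suppose $\varphi(X)$ holds in $w$. Let $Y$ consist of the positions within distance $n+1$ of $X$ in $M(w)$. It is connected, and its size is bounded in terms of $n$ and $|X|$. An occurrence of $M(w)[Y]$ preserves the $M'$-labels on $X$. Since $Y$ contains all $M'$-neighbors of $X$ and the short gaps leading to them, the argument of Proposition 1 makes it an $M'$-isomorphism on $X$. Thus $Y$ is absent from $L$, which gives one direction.

Conversely, let $L\in\mathcal L(M,k)$ and $w\notin L$. For any string $u$, obtain $\hat u$ by setting the length of every long gap to $n+2k$. This changes neither membership in $L$ nor the $M'$-structure on the anchors. So $\hat w$ has a set $Y$ of at most $k$ positions which is absent from $L$ in $M$.

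Let $X$ be the set of anchors in $Y$. If there are none, take one anchor next to the gap containing $Y$. Since $Y$ contains no whole long gap, $X$ is connected in $M'$. Suppose $M'(w)[X]$ were isomorphic to a restriction of $M'(u)$ with $u\in L$. Map each zero of $Y$ into $\hat u$ by its offset from the anchor to which it is attached. No collision occurs in a long gap, because of its length. None occurs in a short gap, because the isomorphism respects short gaps and their lengths. So $M(\hat w)[Y]$ occurs in $M(\hat u)$, a contradiction. This proves the claim.

*A normal form.* Call a gap between an $a$ and a $b$, in either order, a *rung* if it is short and a *seam* if it is long. Suppose three successive seams have no rung between them. Up to exchanging $a$ and $b$, the string contains
$$a\,0^i\beta\,0^j\alpha\,0^l\,b\qquad(i,j,l\ge n),$$
where the displayed gaps are the seams, $\alpha\in\{a,0\}^*$ and $\beta\in\{b,0\}^*$. Exchanging $\alpha$ and $\beta$ removes two seams. It preserves membership in $L$, and it preserves $M'$ up to isomorphism.

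Let $P$ be the regular set of strings in $L$ with no such three seams. By repeated exchanges, being foreign to $L$ in $M'$ is the same as being foreign to $P$.

*Tameness.* Let $u\in P$. At most three edges of $M'(u)$ cross any cut. Let $C,C'$ be disjoint connected sets of anchors with no edge between them, and let $x_1<\dots<x_j$ belong alternately to these sets.

No edge passes over both anchors of a rung, and those anchors are adjacent. So $C$ and $C'$ cannot both extend beyond a rung on both sides. Hence no rung lies between $x_3$ and $x_{j-2}$. The anchors from $x_3$ to $x_{j-2}$ therefore form at most three stretches, each carrying a single symbol.

No stretch contains three consecutive $x_i$, since the middle one would be cut off from the rest of its set. Thus $j\le10$. Zeros are isolated in $M'$, so $M'(u)$ is $(9,3)$-tame.

By Proposition 5, $\varphi$ is effectively an MSO property. Proposition 2 decides whether it is bounded. ∎

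## 8 Conclusion

This paper considered when the languages defined by forbidden subfactors can be recognized from their automata. With precedence, any finite set of regular relations may be added to the model without losing decidability. With successor and tiers, separation is decidable exactly when the tiers are linked. The same is true of definability whenever no violation omits just one symbol.

These results bear on the choice of representations for learning. Two independent tiers can make the necessary factor size and sample length grow faster than any computable function of the target automaton. Adding precedence, or closing the tiers under union, keeps every existing grammar available and makes the least $k$ computable.

Two questions remain open. The first is definability for the other unlinked models in which every violation omits exactly one symbol, such as three singleton tiers over three symbols. The second is whether the method of Section 4 extends to autosegmental representations (Jardine, 2019), whose graphs have unbounded degree.
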